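\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Mean synaptic strengths and the eigenvalue density of rotation-invariant neural networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wei's model of a neural network with several types of neurons, the synaptic matrix is $W=J\Lambda+M$. Here $J$ comes from a real rotation-invariant ensemble with entries of variance $1/N$, the diagonal matrix $\Lambda$ sets the variance of each type, and the rank-one matrix $M$ holds the mean strengths. Wei argued with planar diagrams that the large-$N$ eigenvalue density does not depend on $M$. We give a short, self-contained and rigorous proof. For any potential defining the ensemble and any deterministic real $M$ of rank one, the eigenvalue distributions of $W$ and $J\Lambda$ differ by $O(N^{-1}\log N)$ when tested against a smooth compactly supported function. Hence, if one has a limit, the other has the same limit. Neither balance nor a bound on $M$ is required. The proof compares a ratio of two determinants with its own derivatives under plane rotations, and needs no diagrams and no estimates of small singular values.
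\end{abstract}

\section{Introduction}

The linearized dynamics of a large neural network are governed by the eigenvalues of its synaptic matrix, which is commonly modelled as random. For independent, identically distributed entries the eigenvalues obey the circular law \cite{girko,tv}. Real networks, however, contain several types of neurons, whose synapses differ in mean and in variance. Rajan and Abbott \cite{ra} studied two types with Gaussian strengths. They found that the means leave the spectrum unchanged when they are balanced and the random inputs to each neuron sum to zero.

Wei \cite{wei} extended the statement about the eigenvalue density to any finite number of types and to correlated, non-Gaussian strengths, without the zero-sum constraint. The argument expands the potential of the ensemble in a power series, finds the form of the self-energy from planar diagrams, and inverts a block matrix by induction on the number of types. It works with a regularized Green's function and lets $N\to\infty$ before the regulator is removed. For non-normal matrices this order of limits can give the wrong density \cite{afm}. Indeed, changing one entry of the cyclic shift matrix moves all its eigenvalues from the unit circle to the origin. A proof about the eigenvalues themselves has to exclude such behaviour.

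In random matrix theory this is usually done by bounding small singular values. For iid entries, stability under low-rank perturbations is due to Tao and Vu \cite{tv}; see also \cite{tao}, and \cite{ow} for a general comparison principle. For invariant ensembles the basic tool is the invertibility theorem of Rudelson and Vershynin \cite{rv}, whose orthogonal case has a long proof. Outliers and additive deformations of unitarily invariant ensembles are treated in \cite{bgr,hz}. We know of no earlier rigorous proof for Wei's general ensemble.

The proof given here uses none of these theorems. It shows that the ratio of the characteristic polynomials of $W$ and $J\Lambda$ can be far from a constant only where its logarithmic derivatives are large. These derivatives are sums of simple poles, so they are rarely large. Several ingredients are borrowed. Comparing spectra through logarithms of determinants is the method of \cite{girko,tv}, and the ratio of determinants is used for outliers in \cite{tao}. Infinitesimal and plane rotations are the source of randomness in \cite{rv}. The closest technique is that of Han \cite{han}, who, in models built from independent entries, controls an inverse by logarithmic derivatives of the determinant and controls these by partial fractions. Our contribution is the inequality \eqref{eq:key} below, which makes this idea work with rotations alone and bounds the ratio directly from both sides.

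Section 2 states and proves the theorem, with three steps of linear algebra placed in appendix A. Section 3 applies it to Gaussian networks, and section 4 discusses its scope.

\section{Synapses with non-Gaussian strengths}

Consider $N$ neurons of $m$ types, with $f_iN$ neurons of type $i$. The number $m$, the fractions $f_i>0$ and the scales $\sigma_i>0$ are fixed. The synaptic matrix of \cite{wei} is
\begin{equation}\label{eq:model}
W=J\Lambda+M,\qquad
\Lambda=\operatorname{diag}(\sigma_1I_{f_1N},\dots,\sigma_mI_{f_mN}),\qquad
M=uv^T.
\end{equation}
Here $u=(1,\dots,1)^T$, and $v_j=\mu_i$ is the mean strength when neuron $j$ has type $i$. The real matrix $J$ has density
\begin{equation}\label{eq:ens}
P(J)=Z^{-1}\exp\bigl(-N\tr V(JJ^T)\bigr),\qquad \langle J_{jk}^2\rangle=1/N,
\end{equation}
where $\langle\cdot\rangle$ denotes expectation and $V$ is any function for which \eqref{eq:ens} is a probability density with this variance. We do not impose the balance condition $\sum_if_i\mu_i=0$.

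For an $N\times N$ matrix $X$ with eigenvalues $z_1,\dots,z_N$, write
\[
\rho_X(\varphi)=\frac1N\sum_{k=1}^N\varphi(z_k),\qquad
G_X(z)=\frac1N\Bigl\langle\tr\frac1{z-X}\Bigr\rangle
\]
for the eigenvalue distribution and the Green's function. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The transpose never includes complex conjugation.

\begin{theorem}
Let $N\ge2$, and let $A$ be a real random $N\times N$ matrix with $\langle\|A\|\rangle<\infty$, such that $RA$ has the same law as $A$ for every $R\in SO(N)$. Let $M=uv^T$ with arbitrary deterministic $u,v\in\mathbb R^N$. Then for every $\varphi\in C_c^2(\mathbb C)$,
\begin{equation}\label{eq:main}
\bigl\langle\,|\rho_{A+M}(\varphi)-\rho_A(\varphi)|\,\bigr\rangle
\le C_\varphi\,\frac{\log\bigl(N+\langle\|A\|\rangle\bigr)}{N},
\end{equation}
where $C_\varphi$ depends only on $\varphi$.
\end{theorem}

\begin{proof}
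Let $z=x+\mathrm iy$ with $y\ne0$ be an eigenvalue of neither $A$ nor $A+M$, and put
\begin{equation}\label{eq:h}
h(z,A)=z\,\frac{\det(z-A-M)}{\det(z-A)}.
\end{equation}
Let $R_{jk}(\theta)=\exp\bigl(\theta(e_je_k^T-e_ke_j^T)\bigr)$ be the rotation of the $(j,k)$ coordinate plane. Write $h'=\partial h/\partial z$, and let $h_{jk}$ be the derivative of $h(z,R_{jk}(\theta)A)$ at $\theta=0$. Define
\begin{equation}\label{eq:L}
L=2+|z|+\frac1{|y|}+\|A\|+\Bigl|\frac{h'}h\Bigr|+\sum_{j<k}\Bigl|\frac{h_{jk}}h\Bigr|,
\qquad c=1+|v^Tu|+|Au|\,|v|.
\end{equation}
Note that $c$ does not depend on $z$. Appendix A proves that, for every real matrix $A$,
\begin{equation}\label{eq:key}
\bigl|\log(|h|/c)\bigr|\le C\log L
\end{equation}
with an absolute constant $C$.

Take a disk $D$ containing the support of $\varphi$, and let $Y$ be the average of $\sqrt L$ over $z\in D$. Since $\Delta\log|z|=2\pi\delta_0$ and $\int\Delta\varphi=0$,
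\[
N\rho_{A+M}(\varphi)-N\rho_A(\varphi)+\varphi(0)
=\frac1{2\pi}\int_D\Delta\varphi\,\log(|h|/c)\,dx\,dy .
\]
By \eqref{eq:key} and the concavity of the logarithm,
\begin{equation}\label{eq:Y}
N\,|\rho_{A+M}(\varphi)-\rho_A(\varphi)|\le C'_\varphi\log Y,
\end{equation}
where $\varphi(0)$ is absorbed because $Y\ge\sqrt2$. As $\langle\log Y\rangle\le\log\langle Y\rangle$, it remains to show that
\begin{equation}\label{eq:mom}
\langle Y\rangle\le C_D\bigl(N^2+\langle\|A\|\rangle\bigr).
\end{equation}

The square root is subadditive, so we treat the terms of $L$ one at a time. The first four are harmless, since $|y|^{-1/2}$ is integrable on $D$. For the others, let $r\not\equiv0$ be a rational function with zeros and poles $w_1,\dots,w_n\in\mathbb C$, listed with multiplicity. Then $r'/r=\sum_l\pm(w-w_l)^{-1}$, and therefore
\begin{equation}\label{eq:pf}
|r'(w)/r(w)|^{1/2}\le\sum_{l=1}^n|w-w_l|^{-1/2}.
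\end{equation}
The average of $|w-w_l|^{-1/2}$, over $w\in D$ or over the unit circle, is bounded uniformly in $w_l$.

As a function of $z$, $h$ has at most $2N+1$ zeros and poles. By \eqref{eq:pf}, the term $|h'/h|$ contributes $O(N)$ to $Y$.

Now fix $z$, $A$ and $j<k$, and put $w=e^{\mathrm i\theta}$. Only two rows of $R_{jk}(\theta)A$ depend on $\theta$, and they are linear in $w$ and $w^{-1}$. So each determinant in $h(z,R_{jk}(\theta)A)$ is $w^{-2}$ times a polynomial of degree at most $4$, which is nonzero at $w=1$. Thus $h(z,R_{jk}(\theta)A)=r(w)$, where $r$ has at most $8$ zeros and poles. Rotations of one plane form a group, so $|h_{jk}/h|$ evaluated at $(z,R_{jk}(\theta)A)$ equals $|r'(w)/r(w)|$. By \eqref{eq:pf}, its square root has a bounded average over $\theta$. Since $R_{jk}(\theta)A$ has the law of $A$, each term $|h_{jk}/h|$ contributes $O(1)$ to $\langle Y\rangle$. There are fewer than $N^2$ such terms, which proves \eqref{eq:mom}.
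\end{proof}

Wei's result is the case $A=J\Lambda$.

\begin{corollary}
In the network \eqref{eq:model}--\eqref{eq:ens}, let $V$ and the real means $\mu_i$ depend on $N$ in any way. As $N\to\infty$:
\begin{enumerate}
\item[(a)] For $\varphi\in C_c^2(\mathbb C)$, $|\rho_W(\varphi)-\rho_{J\Lambda}(\varphi)|=O(N^{-1}\log N)$, both in mean and almost surely.
\item[(b)] For bounded continuous $\varphi$, $\langle|\rho_W(\varphi)-\rho_{J\Lambda}(\varphi)|\rangle\to0$. So if one of $\rho_W$, $\rho_{J\Lambda}$ converges weakly, on average or in probability, the other converges in the same sense to the same limit.
\item[(c)] $G_W-G_{J\Lambda}\to0$ in $L^1_{\rm loc}(\mathbb C)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The law \eqref{eq:ens} is invariant under $J\mapsto RJ$, and $\langle\|A\|^2\rangle\le\langle\tr A^TA\rangle=Ns^2$, where $s^2=\sum_if_i\sigma_i^2$. So \eqref{eq:main} gives (a) in mean. By Markov's inequality, $Y>N^2\langle Y\rangle$ has probability at most $N^{-2}$. The almost sure bound then follows from \eqref{eq:Y}, \eqref{eq:mom} and the Borel--Cantelli lemma.

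For (b), take $\chi\in C_c^2$ with $0\le\chi\le1$ and $\chi=1$ on $|z|\le t$. Schur's inequality $\sum_k|z_k|^2\le\tr A^TA$ gives $\langle\rho_A(1-\chi)\rangle\le s^2/t^2$. By (a), the same holds for $W$ up to $o(1)$. Approximate $\chi\varphi$ uniformly by $C_c^2$ functions, apply (a), and let $t\to\infty$.

For (c), note that $G_X$ is the convolution of $\langle\rho_X\rangle$ with $1/z$. Split $1/z$ into a bounded continuous function and a function of arbitrarily small $L^1$ norm, and apply (b) and dominated convergence to the first part.
\end{proof}

The appendix of \cite{wei} states an error $O(N^{-1})$ for the \emph{regularized} Green's function. For completeness, this follows from the standard rank bound. With regulator $\mathrm i\epsilon$, $\epsilon>0$, that function is the expected normalized trace of the upper left block of
\[
\begin{pmatrix}z-X&\mathrm i\epsilon\\ \mathrm i\epsilon&\bar z-X^T\end{pmatrix}^{-1}.
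\]
For real $X$, exchanging the block columns turns the matrix being inverted into $\mathrm i\epsilon$ plus a Hermitian matrix, so the inverse has norm at most $1/\epsilon$. The inverses for $X=W$ and $X=J\Lambda$ differ by a matrix of rank at most $2$. Hence the two normalized traces differ by at most $4/(N\epsilon)$. This bound also holds for the cyclic shift, so it cannot replace the theorem.

\section{Synapses with Gaussian strengths}

For $V(x)=x/2$, the corollary carries the known density of $J\Lambda$ over to arbitrary means. We quote the centred law from Cook, Hachem, Najim and Renfrew \cite[Theorems 2.2--2.4]{chnr} and do not reprove it. It plays no part in section 2.

Let $X$ have independent centred real Gaussian entries with variances $S_{jk}$, where $NS_{jk}$ lies between two positive constants. Their result is that $\rho_X-\nu_N\to0$ weakly in probability, for a rotation-invariant probability measure $\nu_N$. This measure is supported in $|z|\le r_B$, where $r_B^2$ is the spectral radius of $S$. For $0<r<r_B$ it gives the disk $|z|\le r$ the mass $1-N^{-1}\xi^TS\eta$, where $(\xi,\eta)$ is the unique positive solution of
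\[
\xi_j=\frac{(S^T\xi)_j}{r^2+(S\eta)_j(S^T\xi)_j},\qquad
\eta_j=\frac{(S\eta)_j}{r^2+(S\eta)_j(S^T\xi)_j},\qquad
\sum_j\xi_j=\sum_j\eta_j .
\]

For $X=J\Lambda$ we have $S_{jk}=\Lambda_{kk}^2/N$ and $r_B^2=\sum_if_i\sigma_i^2$. Put $p=-N^{-1}\xi^TS\eta$. Then $(S\eta)_j(S^T\xi)_j=-p\Lambda_{jj}^2$, and summing the equations for $\xi_j$ gives
\begin{equation}\label{eq:p}
\sum_{i=1}^m\frac{f_i\sigma_i^2}{r^2-p\sigma_i^2}=1 .
\end{equation}
By monotonicity this has exactly one negative root $p$. The root lies in $(-1,0)$ and tends to $-1$ as $r\to0$ and to $0$ as $r\to r_B$. The disk of radius $r$ has mass $1+p$. By the corollary, for any real means $\mu_i$, the distribution $\rho_W$ converges weakly in probability to the density
\[
\rho(z)=\frac1\pi\frac{\partial p}{\partial r^2}
=\frac1\pi\,
\frac{\sum_if_i\sigma_i^2\,(r^2-p\sigma_i^2)^{-2}}{\sum_if_i\sigma_i^4\,(r^2-p\sigma_i^2)^{-2}},
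\qquad r=|z|<r_B,
\]
which vanishes outside this disk. This is the formula of \cite{wei}, simplified by means of \eqref{eq:p}.

\section{Discussion}

The proof uses three properties of the model: the matrices are real, the noise is invariant under rotations from the left, and the mean has rank one. The potential $V$ and the division into types play no further role. The size of the means enters only through the constant $c$, which the Laplacian removes. This is why the estimate is uniform in $M$.

The zero-sum constraint of Rajan and Abbott reads $Au=0$. In that case \eqref{eq:rank1} below gives $h=z-v^Tu$, so $M$ moves a single eigenvalue from $0$ to $v^Tu$, and moves none if the network is balanced. Without the constraint, $M$ can create outliers \cite{tao}. The theorem concerns the density and does not locate them.

We have compared two spectra and have not shown that they converge for every $V$. We also make no claim about the eigenvalues for means of higher rank or for general noise without rotation invariance, and we do not decide whether the logarithm in \eqref{eq:main} is necessary.

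\appendix
\section{Proof of inequality \eqref{eq:key}}

Nothing in this appendix is random. Write $X\lesssim X'$ if $X\le L^CX'$ for an absolute constant $C$. By \eqref{eq:L}, this notation absorbs numerical constants and the factors $|z|^{\pm1}$, $|y|^{\pm1}$ and $\|z-A\|$. We must show that $c\lesssim|h|\lesssim c$. Put
\[
K=(z-A)^{-1},\qquad a=KAu,\qquad b=K^Tv,\qquad q=\im a,\qquad \tau=v^Tu .
\]
Since $M$ has rank one and $zK=1+KA$,
\begin{equation}\label{eq:rank1}
h=z\,(1-v^TKu)=z-\tau-v^TKAu .
\end{equation}

\medskip\noindent
\emph{Step 1: the derivatives of $h$.} We have $\partial K/\partial z=-K^2$ and $K-\bar K=-2\mathrm iyK\bar K$. A change $dA$ changes $K$ by $K\,dA\,K$, and $K$ commutes with $A$. So \eqref{eq:rank1} gives
\[
h'=1+b^Ta,\qquad \frac{\im h}{y}=1+b^T\bar a,\qquad h_{jk}=z\,(a_jb_k-a_kb_j).
\]
Subtract the second identity from the first, and sum the absolute values of the third over $j<k$. By the definition of $L$,
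\begin{equation}\label{eq:s1}
|b^Tq|\lesssim|h|,\qquad \|ab^T-ba^T\|\lesssim|h| .
\end{equation}

\medskip\noindent
\emph{Step 2: the bound $|a|\,|b|\lesssim|h|$.} The vector $(z-A)a=Au$ is real. The vanishing of its imaginary part reads $ya=(A-\bar z)q$, so $|a|\lesssim|q|$. Next,
\[
(a^Tq)\,b=(b^Tq)\,a-(ab^T-ba^T)\,q,\qquad \im(a^Tq)=|q|^2 .
\]
With \eqref{eq:s1} and $|q|\le|a|$, this gives $|a|^2|b|\lesssim|q|^2|b|\lesssim|a|\,|h|$. Hence, trivially also when $a=0$,
\begin{equation}\label{eq:s2}
|a|\,|b|\lesssim|h| .
\end{equation}

\medskip\noindent
\emph{Step 3: the two bounds on $h$.} By \eqref{eq:rank1},
\[
z-\tau-h=v^Ta=b^TAu .
\]
Since $Au=(z-A)a$ and $v=(z-A)^Tb$, both $|Au|\,|v|$ and $|v^Ta|$ are $\lesssim|a|\,|b|$. By \eqref{eq:s2}, therefore, $|Au|\,|v|+|z-\tau|\lesssim|h|$. As $\tau$ is real, $|z-\tau|\ge|y|$, and so $1+|\tau|\lesssim|z-\tau|$. This proves $c\lesssim|h|$. In the other direction,
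\[
|h|^2\le2|z-\tau|^2+2\,|v^Ta|\,|b^TAu|\lesssim c^2+c\,|a|\,|b|\lesssim c\,|h| ,
\]
so $|h|\lesssim c$. This proves \eqref{eq:key}.\qed

\begin{thebibliography}{99}
\bibitem{girko} V. L. Girko, Circular law, Theory Probab. Appl. \textbf{29} (1985), 694--706.
\bibitem{tv} T. Tao and V. Vu, with an appendix by M. Krishnapur, Random matrices: universality of ESDs and the circular law, Ann. Probab. \textbf{38} (2010), 2023--2065.
\bibitem{ra} K. Rajan and L. F. Abbott, Eigenvalue spectra of random matrices for neural networks, Phys. Rev. Lett. \textbf{97} (2006), 188104.
\bibitem{wei} Y. Wei, Eigenvalue spectra of asymmetric random matrices for multi-component neural networks, arXiv:1206.5317.
\bibitem{afm} Y. Ahmadian, F. Fumarola and K. D. Miller, Properties of networks with partially structured and partially random connectivity, Phys. Rev. E \textbf{91} (2015), 012820.
\bibitem{tao} T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, Probab. Theory Related Fields \textbf{155} (2013), 231--263.
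\bibitem{ow} S. O'Rourke and P. M. Wood, Quantitative results for banded Toeplitz matrices subject to random and deterministic perturbations, arXiv:2106.04785.
\bibitem{rv} M. Rudelson and R. Vershynin, Invertibility of random matrices: unitary and orthogonal perturbations, J. Amer. Math. Soc. \textbf{27} (2014), 293--338.
\bibitem{bgr} F. Benaych-Georges and J. Rochet, Outliers in the single ring theorem, arXiv:1308.3064.
\bibitem{hz} C.-W. Ho and P. Zhong, Deformed single ring theorems, arXiv:2210.11147.
\bibitem{han} Y. Han, Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints, arXiv:2611.20657.
\bibitem{chnr} N. Cook, W. Hachem, J. Najim and D. Renfrew, Non-Hermitian random matrices with a variance profile (II): properties and examples, J. Theoret. Probab. \textbf{35} (2022); theorem numbers refer to arXiv:2007.15438.
\end{thebibliography}

\end{document}
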